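# An Elementary Proof of the Generalization Bounds for Deep Estimation of Lipschitz Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yang, Chen, Zhao and Liao bounded the generalization error of encoder–decoder ReLU estimators of Lipschitz operators between Hilbert spaces. They treated sparse networks with bounded weights, and dense networks with unbounded weights and a flexible ratio of depth to width. This paper proves both bounds from first principles. The estimator is compared with a table of cell averages, which a network only has to look up. The stochastic error of both architectures is controlled by one symmetrization and one counting argument. No approximation theorem, covering number estimate or pseudo-dimension bound is quoted. The proof also halves the coefficient of the input projection error and removes one logarithm from the dense bound.

## 1 Introduction

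Many problems in scientific computing, such as solving a parametric PDE, call for learning a map between function spaces. A common approach encodes inputs and outputs as vectors, fits a neural network between the codes, and decodes its prediction [5]. Liu, Yang, Chen, Zhao and Liao [11, Theorems 1 and 2] gave a priori guarantees for this approach. With encoding dimensions $d$ and $m$ and a sample of size $2n$, the squared error is of order $m^{\frac{4+d}{2+d}}n^{-\frac{2}{2+d}}$ up to logarithms, plus two projection errors.

Their proof uses separate concentration arguments for the noise and for the random inputs. It also imports five results: two uniform approximation theorems [19, 15], a covering bound for sparse networks [7], a covering bound in terms of pseudo-dimension [1], and a pseudo-dimension bound for ReLU networks [2].

Later work treats Banach spaces [6] and multi-input operators with Sobolev losses [18]. In finite dimensions, Nagler [13] simplified the standard components of uniform ReLU approximation and obtained optimal rates. His construction uses piecewise linear interpolation, coding of finite differences and median smoothing. His regression theorem concerns bounded weights, so it does not cover the dense class of [11].

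We show that the theorems of [11] need much less. Our contributions are the following.

1. We replace uniform approximation by an $L^2$ comparison with cell averages. A single variance identity gives both the discretization error and the input projection error.
2. We implement the table of averages directly. In the dense class, the permitted depth is enough to store each entry as one digit, so no differences are coded. Step units may be used freely, by a pointwise limit, so cell boundaries need no repair.
3. We bound the stochastic error once for both architectures. The only algebraic input is a crude count of polynomial sign patterns, which we prove by calculus and linear algebra.

The individual devices have precedents.

- The symmetrization and the finite-class estimate are those of the offset Rademacher method of Liang, Rakhlin and Sridharan [10].
- Layerwise counting and digit extraction go back to Bartlett, Maiorov and Meir [3]. Digit extraction was used for approximation by Yarotsky [20] and by Shen, Yang and Zhang [15]. The construction of [15] is the closest to our dense one.
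- The sign-pattern bound is a weak form of Warren's theorem [17]. We prove it by counting critical points, as in [12], with a perturbation familiar from real algebraic geometry [4].
- Floor and step units appear in [16, 9], the replacement of a step by two ReLUs in [14], and networks that return cell averages in [8]. Random grid shifts and weight rescaling are standard.

What we add is the reduction that allows the most elementary form of each device to suffice.

Section 2 describes the estimator and Section 3 states the theorems. Section 4 derives them from five lemmas, and Section 5 concludes. The appendix proves all the lemmas in full.

## 2 The learning framework

### 2.1 Preliminaries

A ReLU network with $L$ layers is a function $f:\mathbb R^d\to\mathbb R$ of the form

$$f(x)=W_L\,\mathrm{ReLU}\big(\cdots\mathrm{ReLU}(W_1x+\mathbf b_1)\cdots\big)+\mathbf b_L .$$

Let $\mathcal F(m,L,p,K,\kappa,M)$ consist of all maps $\Gamma=(f_1,\dots,f_m)$ in which each $f_k$ is such a network, has width at most $p$, has at most $K$ nonzero parameters, has all parameters in $[-\kappa,\kappa]$, and satisfies $|f_k|\le M$. The dense class $\mathcal F(m,L,p,M)$ is the case $K=\kappa=\infty$.

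These are the two classes of [11]. Their constraints apply to each coordinate separately, so each is a Cartesian power $\mathcal F=\mathcal F_0^m$ of a scalar class $\mathcal F_0$.

**Notations:** We write $\{z\}=z-\lfloor z\rfloor$ for the fractional part, and set

$$H(z)=\mathbf 1[z\ge0],\qquad H_\delta(z)=\frac{\mathrm{ReLU}(z+\delta)-\mathrm{ReLU}(z)}{\delta}.$$

Note that $H_\delta=H$ outside the open interval $(-\delta,0)$.

### 2.2 Problem setup

**Setting 1.** Let $\Psi:\mathcal X\to\mathcal Y$ be a map between separable Hilbert spaces, and let $n\ge2$. The data $\mathcal S$ are $2n$ independent copies $(u_i,v_i)$ of $(u,v)$, where $u\sim\gamma$ and $v=\Psi(u)+\tilde\epsilon$.

The first half $\mathcal S_1$ of the data is used to choose encoders and decoders

$$E_{\mathcal X}:\mathcal X\to\mathbb R^d,\quad D_{\mathcal X}:\mathbb R^d\to\mathcal X,\quad E_{\mathcal Y}:\mathcal Y\to\mathbb R^m,\quad D_{\mathcal Y}:\mathbb R^m\to\mathcal Y .$$

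In [11] these maps carry a superscript $n$, and $d,m$ are written $d_{\mathcal X},d_{\mathcal Y}$. The second half $\mathcal S_2$ gives

$$\Gamma_{\rm NN}\in\operatorname*{argmin}_{\Gamma\in\mathcal F}\ \frac1n\sum_{i=n+1}^{2n}\|\Gamma(E_{\mathcal X}(u_i))-E_{\mathcal Y}(v_i)\|_2^2. \tag{1}$$

As in [11], a measurable minimizer is taken as given, and any one will do. The quantity to be bounded is

$$\mathcal R=\mathbb E_{\mathcal S}\mathbb E_u\|D_{\mathcal Y}\circ\Gamma_{\rm NN}\circ E_{\mathcal X}(u)-\Psi(u)\|_{\mathcal Y}^2 .$$

With $\Pi_{\mathcal X}=D_{\mathcal X}\circ E_{\mathcal X}$ and $\Pi_{\mathcal Y}=D_{\mathcal Y}\circ E_{\mathcal Y}$, the projection errors are

$$\mathcal P_{\mathcal X}=\mathbb E_{\mathcal S}\mathbb E_u\|\Pi_{\mathcal X}(u)-u\|_{\mathcal X}^2,\qquad \mathcal P_{\mathcal Y}=\mathbb E_{\mathcal S}\mathbb E_u\|\Pi_{\mathcal Y}(\Psi(u))-\Psi(u)\|_{\mathcal Y}^2 .$$

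## 3 Main results

### 3.1 Assumptions

We work under the assumptions of [11].

**Assumption 1 (Inputs).** The measure $\gamma$ is supported on a compact set $\Omega$, on which $\|u\|_{\mathcal X}\le R_{\mathcal X}$.

**Assumption 2 (Operator).** The map $\Psi$ is $L_\Psi$-Lipschitz on $\Omega$. We denote by $R_{\mathcal Y}>0$ a bound for $\|\Psi\|_{\mathcal Y}$ on $\Omega$.

**Assumption 3 (Encoders and decoders).** The four maps send zero to zero and have Lipschitz constants at most $L_{E_{\mathcal X}},L_{D_{\mathcal X}},L_{E_{\mathcal Y}},L_{D_{\mathcal Y}}$.

**Assumption 4 (Noise).** The noise is centered, is independent of $u$, and satisfies $\|\tilde\epsilon\|_{\mathcal Y}\le\tilde\sigma$. We put $\sigma=L_{E_{\mathcal Y}}\tilde\sigma$.

**Assumption 5 (Encoded noise).** For every $\mathcal S_1$ and every $u\in\Omega$, we have $\mathbb E_{\tilde\epsilon}\,E_{\mathcal Y}(\Psi(u)+\tilde\epsilon)=E_{\mathcal Y}(\Psi(u))$.

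### 3.2 Generalization error for the two architectures

Define

$$N=(n/m)^{\frac d{2+d}},\qquad \rho=m^{\frac{4+d}{2+d}}n^{-\frac2{2+d}},\qquad M=\sqrt m\,L_{E_{\mathcal Y}}R_{\mathcal Y}.$$

Then $\rho=mN^{-2/d}=m^2N/n$.

We write out the $O(\cdot)$ prescriptions of [11] as explicit ranges. The constant $c_0$ is sufficiently large and depends only on $d,R_{\mathcal X},R_{\mathcal Y}$ and the five Lipschitz constants. The constant $c\ge c_0$ is arbitrary. The letter $C$ denotes constants depending on the same quantities and on $c$, but never on $n$, $m$ or $\sigma$.

**Theorem 1.** *Consider Setting 1 under Assumptions 1–5. Let $\mathcal F=\mathcal F(m,L,p,K,\kappa,M)$, where $\kappa\ge1$ and the positive integers $L,p,K$ satisfy*

$$c_0\log n\le L\le c\log(nm),\qquad c_0N\le p\le cN,\qquad c_0(N+L)\le K\le cN\log n .$$

*Then*

$$\mathcal R\le C(\sigma^2+R_{\mathcal Y}^2)\,\rho\log^3n+8L_{D_{\mathcal Y}}^2L_{E_{\mathcal Y}}^2L_\Psi^2\,\mathcal P_{\mathcal X}+2\mathcal P_{\mathcal Y}.$$

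**Theorem 2.** *Consider Setting 1 under Assumptions 1–5. Let $\tilde L,\tilde p$ be any positive integers with $\tilde L\tilde p=\lceil\sqrt N\rceil$. Let $\mathcal F=\mathcal F(m,L,p,M)$, where*

$$c_0\tilde L\log(2\tilde L)\le L\le c\tilde L\log(2\tilde L),\qquad c_0\tilde p\le p\le c\tilde p\log(2\tilde p).$$

*If $m\le n$, then*

$$\mathcal R\le C(\sigma^2+R_{\mathcal Y}^2)\,\rho\log^5n+8L_{D_{\mathcal Y}}^2L_{E_{\mathcal Y}}^2L_\Psi^2\,\mathcal P_{\mathcal X}+2\mathcal P_{\mathcal Y}.$$

*If $m>n$, the same bound holds with $m^2n^{-1}\log n$ in place of $\rho\log^5n$.*

The bounds in [11] have $16$ in place of $8$. There, the first theorem uses one particular $\kappa\ge1$ and has an additional term of order $m^2n^{-1}\log m$, and the second has $\log^6n$. Table 1 compares the proofs.

| Task | Proof in [11] | This paper |
|---|---|---|
| Comparison function | $E_{\mathcal Y}\circ\Psi\circ D_{\mathcal X}$, approximated uniformly | Cell averages (Lemma 3) |
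| Sparse approximation | Quoted from [19] | One explicit formula (Lemma 4) |
| Dense approximation | Quoted from [15] | Reading one digit (Lemma 5) |
| Concentration | Two arguments, each in two versions | One symmetrization (Lemma 1) |
| Size of the classes | Quoted from [7], [1] and [2] | One count (Lemma 2) |

*Table 1: The two proofs compared.*

**Remark 1.** The proof of Theorem 2 in [11] takes $n$ large, although its statement does not restrict $m$. Our term for $m>n$ cannot be improved.

To see this, take $\mathcal X=\mathbb R^d$, $\mathcal Y=\mathbb R^m$, identity encoders and decoders, $\Psi=0$, zero noise, and $\gamma$ uniform on $[0,1]\times\{0\}^{d-1}$. Set all bounds and Lipschitz constants equal to $1$. The inputs in $\mathcal S_2$ cut the segment into $n+1$ gaps, and the longest has mean length $\frac1{n+1}\sum_{i=1}^{n+1}\frac1i$. A tent of height $\sqrt m$ on that gap, used in every coordinate, minimizes (1). Its error is $\mathcal R\ge m^2\log n/(3n+3)$.

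Hence the rate $\rho\log^6n$ can hold for all minimizers only when $m^2n^{-1}\log n=O(\rho\log^6n)$. Theorem 2 gives that rate throughout this range.

## 4 Proof of main results

### 4.1 Preliminaries

Condition on $\mathcal S_1$, and put

$$x=E_{\mathcal X}(u),\qquad w(u)=E_{\mathcal Y}(\Psi(u)),\qquad \xi=E_{\mathcal Y}(v)-w(u),$$

$$B=L_{E_{\mathcal X}}R_{\mathcal X},\qquad R=L_{E_{\mathcal Y}}R_{\mathcal Y},\qquad \lambda=L_{E_{\mathcal Y}}L_\Psi .$$

By the assumptions, $x\in[-B,B]^d$, the map $w$ is $\lambda$-Lipschitz on $\Omega$, and $\|w\|_2\le R\le M$. Moreover $\|\xi\|_2\le\sigma$ and $\mathbb E[\xi\mid u]=0$. Write

$$\mathcal E(\Gamma)=\mathbb E_u\|\Gamma(x)-w(u)\|_2^2,\qquad \Delta=\mathbb E_u\|\Pi_{\mathcal X}(u)-u\|_{\mathcal X}^2 .$$

Adding and subtracting $D_{\mathcal Y}(w(u))$ in the definition of $\mathcal R$ gives

$$\mathcal R\le2L_{D_{\mathcal Y}}^2\,\mathbb E_{\mathcal S}\,\mathcal E(\Gamma_{\rm NN})+2\mathcal P_{\mathcal Y}. \tag{2}$$

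**The stochastic error.** Round the values of each $f\in\mathcal F_0$ down to the grid $\tau_j=-M+2Mj/n$, $0\le j\le n$. Let $\mathcal N$ be the maximum, over all choices of $n$ points of $[-B,B]^d$, of the number of distinct vectors of rounded values at those points. The next two lemmas hold for both architectures and are proved in Appendices A and B.

**Lemma 1.** *We have*

$$\mathbb E_{\mathcal S_2}\mathcal E(\Gamma_{\rm NN})\le2\inf_{\Gamma\in\mathcal F}\mathcal E(\Gamma)+32\,m(M+\sigma)^2\,\frac{1+\log\mathcal N}{n}.$$

**Lemma 2.** *We have $1+\log\mathcal N\le C\min\{K,Lp^2\}\,L\log(nLp)$.*

For each architecture we shall show that

$$\inf_{\Gamma\in\mathcal F}\mathcal E(\Gamma)\le2\lambda^2\Delta+C\rho. \tag{3}$$

Note that $(M+\sigma)^2\le Cm(\sigma^2+R_{\mathcal Y}^2)$, and that $C$ may depend on $R_{\mathcal Y}$. After averaging over $\mathcal S_1$, (2), (3) and Lemma 1 therefore give

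$$\mathcal R\le C(\sigma^2+R_{\mathcal Y}^2)\frac{m^2}{n}\big(N+1+\log\mathcal N\big)+8L_{D_{\mathcal Y}}^2\lambda^2\mathcal P_{\mathcal X}+2\mathcal P_{\mathcal Y}. \tag{4}$$

**Cell averages.** If $N<2^d$, the zero network proves (3), because $\mathcal E(0)\le R^2\le4R^2N^{-2/d}$. In proving (3), and in Lemmas 3–5, we may thus assume that $q=\lfloor N^{1/d}\rfloor\ge2$. Then

$$q^d\le N\le n,\qquad (q-1)^{-2}\le9N^{-2/d},\qquad n^{-1}\le N^{-2/d}. \tag{5}$$

For a shift $s\in[0,1)$ and $x\in[-B,B]^d$, define

$$t_i(x)=\frac{(q-1)(x_i+B)}{2B}+s\in[0,q),\qquad j(x)=\sum_{i=1}^dq^{i-1}\lfloor t_i(x)\rfloor .$$

The index $j(x)\in\{0,\dots,q^d-1\}$ splits the cube into cells of diameter at most $2B\sqrt d/(q-1)$. Let $\bar w_j=\mathbb E[w(u)\mid j(x)=j]$, with $\bar w_j=0$ for cells of probability zero. Thus $\|\bar w_j\|_2\le R$. Our comparison function is $G_s(x)=\bar w_{j(x)}$. Its error is estimated in Appendix C.

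**Lemma 3.** *For every $s\in[0,1)$, we have $\mathcal E(G_s)\le2\lambda^2\Delta+CN^{-2/d}$.*

### 4.2 Proof of Theorem 1

**Upper bound of the approximation error.** A sparse network reproduces $G_s$ outside a set of small probability (see Appendix D).

**Lemma 4.** *For the class of Theorem 1, there are $s\in[0,1)$ and $\Gamma\in\mathcal F$ such that $\|\Gamma\|_2\le R$ everywhere and $\mathbb P_u(\Gamma(x)\ne G_s(x))\le d/n$.*

This network has $\mathcal E(\Gamma)\le\mathcal E(G_s)+4R^2d/n$. So (3) follows from Lemma 3 and (5).

**Combining the bounds.** The inequalities $1\le p\le cN$ force $m\le Cn$, and so $L\le C\log n$. Lemma 2 gives $1+\log\mathcal N\le CN\log^3n$. Substituting this in (4) proves the theorem. ∎

**Remark 2.** When $m>n$, one may prefer to round the sizes up and require only $p\le c(N+1)$ and $K\le c(N\log n+1)$. The zero network still gives (3). If $K<L$, some weight matrix vanishes, so every network is constant and $\mathcal N\le n+1$. If $K\ge L$, Lemma 2 gives $1+\log\mathcal N\le CK^2\log n$. In both cases $1+\log\mathcal N\le C(N\log^3n+\log m)$, and (4) yields the bound of [11] with its additional term.

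### 4.3 Proof of Theorem 2

**Upper bound of the approximation error.** A dense network may have far fewer parameters than there are cells. It therefore stores a rounded table in the digits of its weights (see Appendix E).

**Lemma 5.** *For the class of Theorem 2 and $s=0$, some sequence in $\mathcal F$ converges pointwise on $[-B,B]^d$ to a map $\tilde G$ that is constant on each cell and is within $2R/q$ of $G_0$ in every coordinate.*

The difference $\tilde G-G_0$ is a function of the cell, so it is orthogonal to $w(u)-G_0(x)$. By dominated convergence,

$$\inf_{\Gamma\in\mathcal F}\mathcal E(\Gamma)\le\mathcal E(\tilde G)\le\mathcal E(G_0)+4mR^2q^{-2}.$$

Again (3) follows from Lemma 3 and (5).

**Combining the bounds.** If $m\le n$, then $\tilde L\tilde p\le2\sqrt N$, and Lemma 2 gives

$$1+\log\mathcal N\le CL^2p^2\log(nLp)\le CN\log^5n .$$

If $m>n$, then $N<1$ and $\tilde L=\tilde p=1$, so $1+\log\mathcal N\le C\log n$. In both cases (4) proves the theorem. ∎

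## 5 Conclusion

Both general bounds of [11] follow from comparing the least squares estimator with a table of cell averages. The two architectures differ only in how the table is stored. Our networks approximate in $L^2$, and the dense one spends a logarithmic factor in depth, so they do not replace the sharp uniform approximation theorems of [13, 15]. They show that those theorems are not needed for these statistical guarantees.

## References

[1] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[2] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.*, 20, 2019.

[3] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

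[4] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[5] K. Bhattacharya, B. Hosseini, N. B. Kovachki, and A. M. Stuart. Model reduction and neural networks for parametric PDEs. arXiv:2005.03180, 2020.

[6] K. Chen, C. Wang, and H. Yang. Deep operator learning lessens the curse of dimensionality for PDEs. arXiv:2301.12227, 2023.

[7] M. Chen, H. Jiang, W. Liao, and T. Zhao. Nonparametric regression on low-dimensional manifolds using deep ReLU networks. arXiv:1908.01842, 2019.

[8] M. Hernandez and E. Zuazua. Quantitative universal approximation and statistical estimation with narrow ReLU networks. arXiv:2612.08525, 2026.

[9] I. Kong, J. Chen, S. Langer, and J. Schmidt-Hieber. On the expressivity of deep Heaviside networks. arXiv:2505.00110, 2025.

[10] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. arXiv:1502.06134, 2015.

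[11] H. Liu, H. Yang, M. Chen, T. Zhao, and W. Liao. Deep nonparametric estimation of operators between infinite dimensional spaces. arXiv:2201.00217, 2022.

[12] J. Milnor. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.*, 15, 1964.

[13] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

[14] P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. arXiv:1709.05289, 2017.

[15] Z. Shen, H. Yang, and S. Zhang. Deep network approximation characterized by number of neurons. *Commun. Comput. Phys.*, 28, 2020.

[16] Z. Shen, H. Yang, and S. Zhang. Deep network with approximation error being reciprocal of width to power of square root of depth. *Neural Computation*, 33, 2021.

[17] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

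[18] Y. Yang, Z. Zhang, W. Zhu, W. Liao, and H. Liu. Generalization guarantees for multi-input neural operator learning in Sobolev spaces. arXiv:2606.17419, 2026.

[19] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

[20] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *Conference on Learning Theory*, 2018.

# Appendix

## A Proof of Lemma 1

Since $\mathcal F=\mathcal F_0^m$, problem (1) splits into $m$ scalar least squares problems. We treat one coordinate, so that $w$ and $\xi$ are real, and call its minimizer $\hat f$. Let $P$ denote expectation over one observation and $P_n$ the average over $\mathcal S_2$. Suprema over $\mathcal F_0$ are measurable, because networks depend continuously on finitely many parameters.

For $f\in\mathcal F_0$ put

$$g=f(x)-w(u),\qquad \ell_f=(g-\xi)^2-\xi^2,\qquad \phi=\ell_f-\tfrac14g^2=\tfrac34g^2-2g\xi .$$

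Then $\hat f$ minimizes $P_n\ell_f$, and $P\ell_f=Pg^2$. Since $|g|\le2M$, we have $|\phi|\le A|g|$ with $A=2(M+\sigma)$. The argument rests on the identity

$$\tfrac12P\ell_f-P_n\ell_f=(P-P_n)\phi-\tfrac14(P+P_n)g^2 .$$

Let $T$ be the expected supremum of this expression over $f$. By Jensen's inequality, replacing $P$ on the right by the average over an independent second sample can only increase it. Swapping the $i$th observations of the two samples changes the sign of their $\phi$ difference and preserves their $g^2$ sum. Swap at random, and bound the supremum of the sum by the sum of the suprema over the two samples. This gives

$$T\le\frac2n\,\mathbb E\sup_f\sum_i\big(\varepsilon_i\phi_i-\tfrac14g_i^2\big),$$

where the $\varepsilon_i$ are independent uniform signs.

Now fix the sample. As a function of $g_i\in[-2M,2M]$, the $i$th summand has Lipschitz constant at most $4M+2\sigma\le2A$. Rounding the values of $f$ therefore changes the sum by at most $n\cdot2A\cdot2M/n\le2A^2$.

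For each of the at most $\mathcal N$ rounded vectors, the inequality $\cosh z\le e^{z^2/2}$ with $t=1/(2A^2)$ gives

$$\mathbb E_\varepsilon\exp\Big(t\sum_i\big(\varepsilon_i\phi_i-\tfrac14g_i^2\big)\Big)\le\exp\Big(\Big(\frac{t^2A^2}2-\frac t4\Big)\sum_ig_i^2\Big)=1 .$$

By Jensen's inequality, the expected maximum of the rounded sums is at most $t^{-1}\log\mathcal N$. Hence $T\le4A^2(1+\log\mathcal N)/n$.

Finally, for every fixed $f\in\mathcal F_0$,

$$\mathbb E\,P\ell_{\hat f}\le2\,\mathbb E\,P_n\ell_{\hat f}+2T\le2P\ell_f+2T .$$

Take the infimum over $f$ and sum over the $m$ coordinates. ∎

## B Proof of Lemma 2

We first count sign patterns of polynomials.

**Lemma 6.** *Let $Q_1,\dots,Q_S$ be real polynomials of degree at most $\nu$ on $\mathbb R^K$. Then the vector $(H(Q_i(\theta)))_{i\le S}$ takes at most $(2S\nu+1)^K$ values.*

*Proof.* Choose one witness $\theta$ for each value. Adding a sufficiently small positive constant to every $Q_i$ preserves the values at the witnesses and makes every $Q_i$ nonzero there. Put $r=2S\nu+1$ and

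$$F(\theta)=\prod_{i=1}^SQ_i(\theta)^2-\eta\sum_{k=1}^K\theta_k^{r+1},$$

with $\eta>0$ so small that $F>0$ at all witnesses. The exponent $r+1$ is even and exceeds the degree of the product, so $F\to-\infty$ at infinity.

For a witness with signs $\varsigma_i=\operatorname{sign}Q_i$, maximize $F$ on the closed set $\{\theta:\varsigma_iQ_i(\theta)\ge0\text{ for all }i\}$. The maximum is positive, so no $Q_i$ vanishes at the maximizer. The maximizer is thus an interior point, hence a critical point of $F$, and it has the same signs as the witness. We obtain a finite set $Z$ of distinct critical points, one for each witness.

On $Z$, the equation $\partial_kF=0$ expresses $\theta_k^r$ as a polynomial of degree less than $r$. By induction on total degree, every polynomial agrees on $Z$ with a linear combination of the $r^K$ monomials whose exponents are all less than $r$. Every function on a finite set is the restriction of a polynomial. Comparing dimensions gives $|Z|\le r^K$. ∎

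*Proof of Lemma 2.* Pad the hidden layers to width $p$ with zeros. There are then $U\le Lp(p+d)$ parameter positions, and we may replace $K$ by $\min\{K,U\}$. Choose the $K$ positions that may be nonzero, in at most $U^K$ ways, and fix $n$ inputs.

For each hidden layer, record $H$ of every preactivation at every input. For the last layer, record $H(f(x)-\tau_j)$ at every input $x$, for $1\le j\le n$. Each layer records at most $n^2p$ bits, and the last record determines the rounded values of $f$.

Once the records of the layers before $l$ are fixed, each earlier ReLU acts at each input in a known way, as the identity or as zero. The quantities tested in layer $l$ then agree with fixed polynomials of degree at most $l$ in the $K$ free parameters. By Lemma 6, layer $l$ has at most $(2n^2pL+1)^K$ possible records. Hence

$$\mathcal N\le U^K(2n^2pL+1)^{KL},$$

and taking logarithms proves the lemma. ∎

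## C Proof of Lemma 3

If $V,V'$ are independent copies of a bounded random element of a Hilbert space, then for every vector $a$,

$$\tfrac12\mathbb E\|V-V'\|^2=\mathbb E\|V-\mathbb EV\|^2\le\mathbb E\|V-a\|^2 .$$

Fix a cell $j$ of positive probability and a point $x^{(j)}$ in it. Let $\mathbb E_j$ denote expectation over independent $u,u'\sim\gamma$, both conditioned to have their codes in this cell. Applying the display first to $w(u)$ and then to $u$, we get

$$\mathbb E_j\|w(u)-\bar w_j\|_2^2=\tfrac12\mathbb E_j\|w(u)-w(u')\|_2^2\le\tfrac{\lambda^2}2\mathbb E_j\|u-u'\|_{\mathcal X}^2\le\lambda^2\,\mathbb E_j\|u-D_{\mathcal X}(x^{(j)})\|_{\mathcal X}^2 .$$

On this cell,

$$\|u-D_{\mathcal X}(x^{(j)})\|_{\mathcal X}^2\le2\|u-\Pi_{\mathcal X}(u)\|_{\mathcal X}^2+8dB^2L_{D_{\mathcal X}}^2(q-1)^{-2}.$$

Average over the cells and use (5). ∎

## D Proof of Lemma 4

Let $\delta=1/n$, and let $\Lambda(z)=\mathrm{ReLU}(z+1)-2\,\mathrm{ReLU}(z)+\mathrm{ReLU}(z-1)$ be the unit hat function. Define

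$$J(x)=\sum_{i=1}^dq^{i-1}\sum_{a=1}^{q-1}H_\delta(t_i(x)-a),\qquad \Gamma(x)=\sum_{j=0}^{q^d-1}\bar w_j\,\Lambda(J(x)-j).$$

**Accuracy.** The hats are nonnegative and sum to at most one, so $\|\Gamma\|_2\le R$. Unless $\{t_i(x)\}>1-\delta$ for some $i$, we have $J(x)=j(x)$ and hence $\Gamma(x)=G_s(x)$. For fixed $x$ and uniformly random $s$, this exception has probability at most $d\delta$. By Fubini's theorem, there is a fixed $s$ for which its probability under $u\sim\gamma$ is at most $d/n$.

**Size.** Each coordinate $f$ of $\Gamma$ is a four-layer network with hidden widths $2d(q-1)$, $1$ and $3q^d$. The middle unit holds $J\ge0$. There are $O(N)$ nonzero parameters, all bounded by $2^k$ for some integer $k=O(\log n)$.

Divide each $W_l$ by $2^k$ and each $\mathbf b_l$ by $2^{lk}$. All parameters now lie in $[-1,1]$, and by homogeneity the output is $z=2^{-4k}f$.

Consider a layer holding two copies each of $\mathrm{ReLU}(z)$ and $\mathrm{ReLU}(-z)$. It can pass on either $z$ or $2z$ using weights in $\{0,\pm1\}$. Append $4k$ such layers that double, followed by layers that copy until the depth is $L$. The resulting network computes $f$ with width $O(N)$ and $O(N+L)$ nonzero parameters, all in $[-1,1]$. So $\Gamma\in\mathcal F$ when $c_0$ is large enough. ∎

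## E Proof of Lemma 5

We treat one coordinate, so that $\bar w_j\in[-R,R]$. Choose digits $e_j\in\{0,\dots,q-1\}$ with

$$\frac{\bar w_j+R}{2R}\in\Big[\frac{e_j}q,\frac{e_j+1}q\Big], \tag{6}$$

and set $e_j=0$ for $j\ge q^d$. Recall that $q^d\le N\le(\tilde L\tilde p)^2$.

In Steps 1–4 we allow step units $H$ as well as ReLUs. A number is carried through a layer by $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. Only $O(d)$ numbers are carried at any time.

**Step 1: Integer parts.** Let $\beta=2\tilde p$ and $r=\lceil2\log_2(2\tilde L)\rceil\ge2$, so that $\beta^r\ge(\tilde L\tilde p)^2$. Starting from $z\in[0,\beta^r)$, perform

$$z\leftarrow z-\beta^i\sum_{a=1}^{\beta-1}H(z-a\beta^i)\qquad\text{for }i=r-1,\dots,0 .$$

Stage $i$ subtracts an integer and leaves $z\in[0,\beta^i)$. The result is therefore the fractional part of the starting value. Thus $r$ layers of width $O(\tilde p)$ compute both $\{z\}$ and $\lfloor z\rfloor$ on $[0,(\tilde L\tilde p)^2)$.

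**Step 2: The address.** Using Step 1 $d$ times, compute $j=j(x)$. Three further uses, as divisions with remainder, give the integers $a,b,l,k$ with

$$j=a+\tilde p\,b+\tilde p^2(l+\tilde Lk),\qquad0\le a,b<\tilde p,\quad0\le l,k<\tilde L .$$

We write $e_{ablk}$ for $e_j$.

**Step 3: Fetching a word.** Pack the table into the constants

$$\theta_{abl}=\sum_{i=0}^{\tilde L-1}e_{abli}\,q^{-i-1}\in[0,1).$$

For the address computed in Step 2,

$$\theta_{abl}=\sum_{l'=0}^{\tilde L-1}\sum_{b'=0}^{\tilde p-1}\mathrm{ReLU}\Big(\sum_{a'=0}^{\tilde p-1}\theta_{a'b'l'}\mathbf 1[a=a']-|b-b'|-|l-l'|\Big),$$

because every term with $(b',l')\ne(b,l)$ has a negative argument. Here $\mathbf 1[a=a']=H(a-a')-H(a-a'-1)$, and an absolute value takes two ReLUs. Each $l'$ therefore needs two layers of width $O(\tilde p)$. Accumulating the sum over $l'$ in sequence takes $2\tilde L$ layers.

**Step 4: Reading a digit.** Put $z_0=\theta_{abl}$, and compute $z_{i+1}=\{qz_i\}$ by Step 1. Each iteration deletes the leading digit in base $q$, so $z_k\in[e_j/q,(e_j+1)/q)$. Along the way, accumulate

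$$z_k=\sum_{i=0}^{\tilde L-1}\mathrm{ReLU}(z_i-|k-i|).$$

This takes $O(\tilde Lr)$ layers. The output $\tilde G(x)=R(2z_k-1)\in[-R,R]$ depends only on the cell, and by (6) it is within $2R/q$ of $\bar w_j$. The whole network has depth $O(\tilde L\log(2\tilde L))$ and width $O(\tilde p)$, with constants depending only on $d$.

**Step 5: Removing the step units.** Replace every $H$ by $H_\delta$, which at most doubles the width. Clip the output by

$$z\mapsto\mathrm{ReLU}(z+R)-\mathrm{ReLU}(z-R)-R,$$

and pad the network to depth $L$. When $c_0$ is large enough, this gives a ReLU network $f_\delta\in\mathcal F_0$.

Fix $x\in[-B,B]^d$. The step units of the original network receive finitely many arguments at $x$, and none of them lies in $(-\delta,0)$ once $\delta$ is small. For such $\delta$, induction over the layers shows that the replacement changes no computed value. Hence $f_\delta(x)=\tilde G(x)$ for all sufficiently small $\delta$, which is the required pointwise convergence. ∎
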